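# Optimal Convergence Rates for Posterior Averages with a Fixed Number of Data Passes

Claude

*Autonomous unpublished manuscript*

## Abstract

Variance reduction is meant to lower the mean square error (MSE) of stochastic gradient MCMC at a given number of gradient evaluations. We ask how low any algorithm can bring this error when its budget is a fixed number $\tau$ of passes over $N$ data points. For smooth models with $r$ parameters, the answer is a staircase of powers of $N$. For bounded test functions we characterize the exact exponent for every $r$ and every non-integer $\tau$. In particular, the Monte Carlo rate cannot be beaten before $r+1$ passes, and it can be beaten immediately afterwards. For a fixed smooth test function, the optimal MSE is of order $N^{-1}$, $N^{-2}$ and $N^{-3}$ after zero, one and two complete passes, and it then stalls until pass $r+1$. The case $r=1$ has no such stall: its optimal MSE after $k\ge1$ complete passes is of order $N^{-2k}$. The lower bounds hold for all adaptive algorithms. The matching algorithms store a number of gradient sums that does not depend on $N$.

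## 1 Introduction

Stochastic gradient MCMC (SG-MCMC) accesses the data through gradients of individual log-likelihood terms, so its cost is measured by the number $T$ of such gradients. Chen, Wang, Zhang, Su and Carin (2017) studied how to spend this budget. For minibatches of size $n$ they obtained an MSE bound of order $(N-n)N^2\Gamma_M/T+(n/T)^{2/3}$, where $\Gamma_M$ measures gradient noise. They concluded that noise matters most when the budget is limited. This led them to vrSG-MCMC, a variant of the method of Dubey et al. (2016) in which the anchor gradient is also subsampled.

These are upper bounds for particular algorithms. They leave two questions open: *i)* what is the smallest MSE that any algorithm can reach on a limited budget? and *ii)* can it be reached without storing anything per data point? We study both for $T=\tau N$, with the number of passes $\tau$ fixed and $N\to\infty$.

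Let $\rho$ be the posterior of $\theta\in\mathbb R^r$, and write $\bar\phi=\rho(\phi)=\int\phi\,d\rho$. The MSE of an estimate $\hat\phi$ is $\mathbb E(\hat\phi-\bar\phi)^2$, averaged over the data and the algorithm. We consider two tasks. In the first, a single run must serve all *bounded* test functions, as the output of a sampler should. In the second, $\phi$ is a fixed *smooth* function, such as a coordinate of $\theta$.

Our main rates are shown below. Entries without $O(\cdot)$ are matching upper and lower bounds.

| Number of passes | Bounded $\phi$ | Fixed smooth $\phi$ |
|---|---|---|
| $0<\tau<1$ | $1$ | $N^{-1}$ |
| $1<\tau<2$ | $N^{-1}$ | $N^{-2}$ |
| $2<\tau<r+1$ | $N^{-1}$ | $N^{-3}$ |
| $\tau>r+1$ | $O(N^{-2})$ | $O(N^{-4})$ |
| $r=1$, $\ 1\le k<\tau<k+1$ | $N^{-k}$ | $N^{-2k}$ |

For bounded $\phi$ we characterize all later steps as well. For smooth $\phi$ we show that beating $N^{-(2s+1)}$ takes $\binom{r+s}{s}$ passes, up to a factor depending only on $s$.

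## 2 Preliminaries

Write $f_i(\theta)=-\log p(d_i\mid\theta)$ for the loss of data point $d_i$. The posterior is $\rho\propto p(\theta)\exp(-\sum_{i=1}^N f_i(\theta))$.

**Assumption 1 (regular model).** The parameter space is a closed ball $\Theta\subset\mathbb R^r$, on which the prior density is positive and smooth. The data are i.i.d., and $\mathbb E\|f_1\|_{C^j(\Theta)}^p<\infty$ for all $j,p$. The function $F=\mathbb Ef_1$ satisfies $\nabla^2F\succeq\lambda I$ on $\Theta$ for some $\lambda>0$, and $\nabla F(\theta_*)=0$ at an interior point $\theta_*$.

The model may be misspecified. One example is logistic regression with bounded, nondegenerate covariates on a ball containing $\theta_*$ in its interior.

**Assumption 2 (budget).** An algorithm knows $N$, $\Theta$, $\lambda$ and the prior. It sees the data only through at most $T=\tau N$ queries $(i,\theta)\mapsto\nabla f_i(\theta)$, which may be adaptive and randomized. All other computation is exact and free.

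Throughout, $k=\lfloor\tau\rfloor$ and $\epsilon=N^{-1/2}$. The points at which $f_i$ is queried are called the *nodes* of $i$. Constants may depend on $r$, $\tau$, the model and a fixed test function, but not on $N$.

Let $\kappa(r,q)$ be the size of a smallest set in $\mathbb R^r$ such that every polynomial of degree at most $q$ whose gradient vanishes on the set is constant. Put
$$q_r(k)=\max\{q\ge0:\kappa(r,q)\le k\}.$$

**Lemma 1.** *For $q\ge1$ we have $q\le\kappa(r,q)\le\binom{r+q-1}{q-1}$. Moreover $\kappa(r,1)=1$, $\kappa(r,2)=r+1$ and $\kappa(1,q)=q$. For $q\ge3$,*
$$\frac1r\left(\binom{r+q}{q}-1\right)\le\kappa(r,q)\le\frac{q}{q-2}\cdot\frac1r\binom{r+q}{q}.$$

All proofs are in the appendices.

## 3 Variance Reduction with a Fixed Number of Passes

We first give the lower bounds. The obstruction behind them then suggests an algorithm.

### 3.1 The necessity of more passes: lower bounds

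One well-specified model yields all the lower bounds. Let $\mu(\theta)$ list the monomials $\theta^\alpha$ with $1\le|\alpha|\le2k+1$, and take
$$d_i\mid\theta\sim\mathcal N(\mu(\theta),I),\qquad\theta_*=0,\tag{1}$$
with the uniform prior on a small ball about $0$. Here $F=|\mu|^2/2+\text{const}$ and $\nabla^2F(0)=I$, so Assumption 1 holds.

In this model, a polynomial perturbation of $f_i$ is invisible if its gradient vanishes at the nodes of $i$. To measure its effect, use the coordinate $x=\sqrt N\theta$. Let $\mathcal P_j$ be the polynomials in $x$ of degree at most $j$ with zero constant term, with the Euclidean norm on coefficients. Let $\mathcal T$ be the transcript of the algorithm, including its random seed. For a continuous function $\psi(x)$, define
$$\Lambda_\psi(Q)=\mathbb E[\operatorname{Cov}_\rho(\psi,Q)\mid\mathcal T].$$

**Lemma 2.** *Let $j\le2k+1$. Let $s_i(\psi)$ be the supremum of $|\Lambda_\psi(Q)|$ over all $Q\in\mathcal P_j$ with $\|Q\|\le1$ whose gradient vanishes at the nodes of $i$. Then every estimate $\hat\psi$ satisfies*
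$$\mathbb E(\hat\psi-\rho(\psi))^2\ge N^{-j}\sum_{i=1}^N\mathbb E\,s_i(\psi)^2 .$$

**Theorem 3.** *Let $\tau>0$. In model (1) there is $c>0$ such that the following hold for all large $N$ and every algorithm with budget $\tau N$. The algorithm may know the law of the data and may query anywhere in $\mathbb R^r$.*

1. *There are finitely many $\psi_\alpha\in C_c^\infty(\mathbb R^r)$ with $|\psi_\alpha|\le1$, depending only on $r$ and $k$, with the following property. If one run estimates the averages of all $\phi_\alpha(\theta)=\psi_\alpha(\sqrt N\theta)$, then $\max_\alpha\mathbb E(\hat\phi_\alpha-\bar\phi_\alpha)^2\ge cN^{-q_r(k)}$.*
2. *For $\phi(\theta)=\theta_1$, the MSE is at least $cN^{-(2s+1)}$ whenever $k<\binom{r+s}{s}$.*
3. *For $\phi(\theta)=\theta_1$ and $k\ge1$, the MSE is at least $cN^{-2k}$.*

For $r=1$, part 2 gives $N^{-(2k+1)}$, which corresponds to a Gauss rule with $k$ nodes. Part 3 shows that one power of $N$ must be lost. Most data points receive their first query before the posterior has been located well enough to aim at a Gauss node.

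### 3.2 A matching variance reduction algorithm

On the scale of the posterior, subsampling noise in the degree-$j$ Taylor term of the log-likelihood has size $\epsilon^{j-1}$. We therefore estimate all terms from a subsample and spend the complete passes on correcting those of lowest degree.

For each $q$, fix $\kappa(r,q)$ points as in the definition of $\kappa$. Also fix a linear map $\mathcal I_q$ from gradient values at these points to polynomials of degree at most $q$, chosen to reproduce such polynomials up to a constant.

> **Algorithm 1.** The parameters are a small $\delta>0$ and an integer $M\ge2$. Set $n_1=\lfloor\delta N\rfloor$ and $D=4k+6$.
>
> 1. **Pilot.** Run projected stochastic gradient descent once through $f_1,\dots,f_{n_1}$, with stepsize $1/(\lambda t)$ at step $t$. Call the result $\tilde\theta$. From now on write $\theta=\tilde\theta+\epsilon x$ and $\ell_i(x)=f_i(\tilde\theta+\epsilon x)$.
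> 2. **Anchor.** Compute the polynomial $\tilde\ell=\mathcal I_D\big(n_1^{-1}\sum_{i\le n_1}\ell_i\big)$. Set $V_0(x)=N\tilde\ell(x)-\log p(\tilde\theta+\epsilon x)$.
> 3. **Passes.** Split the data into $M$ fixed groups $G$ of nearly equal size, and let $R_G=\sum_{i\in G}\ell_i-|G|\tilde\ell$. In each of at most $k$ passes, evaluate each $\nabla R_G$ at one node. One group may repeat its first evaluation at a new node.
> 4. **Output.** Fit a polynomial $P$ to $\sum_GR_G$ from these values. Compute averages under the density proportional to $e^{-V_0-P}$ on $B=\{|x|\le N^{1/4}\}$.

Appendix D specifies the nodes and the fit. Bounded test functions need only fixed interpolation nodes. For smooth test functions the nodes are steered towards a quadrature rule for the posterior, and in one case a linear correction is added to the output.

The cost beyond the $k$ passes is at most $(1+\kappa(r,D))n_1+\lceil N/M\rceil$. If $\tau$ is not an integer, we choose $\delta$ and $M$ so that this is below $(\tau-k)N$ for large $N$.

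### 3.3 Comparison with existing variance reduction algorithms

Algorithm 1 shares with vrSG-MCMC the use of a subsampled anchor, and neither keeps a table of individual gradients. The difference is in what the subsample is trusted with. In vrSG-MCMC it supplies the gradient at the anchor, which is the term where noise is most harmful. In Algorithm 1 that term is the first to be corrected.

Theorem 3 applies to vrSG-MCMC with any minibatch sizes, update interval and integrator. In particular, with $\tau<1$ passes, no tuning makes the MSE of the posterior mean of smaller order than the posterior variance.

### 3.4 Convergence rate

**Theorem 4.** *Let $\tau>0$ be a non-integer. Under Assumption 1, versions of Algorithm 1 with budget $\tau N$ achieve the following. In parts 2–5, $\phi$ is any fixed function in $C^\infty(\Theta)$, and the queries do not depend on $\phi$.*

1. *The output distribution $\hat\rho$ satisfies $\mathbb E\sup_{|\phi|\le1}(\hat\rho(\phi)-\bar\phi)^2=O(N^{-q_r(k)})$.*
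2. *The MSE is $O(N^{-q_r(k)-1})$.*
3. *The MSE is $O(N^{-(2s+3)})$ if $s\ge0$ and $k\ge(2^{\min(r,s)}+1)\binom{r+s}{s}$.*
4. *The MSE is $O(N^{-4})$ if $k\ge r+1$.*
5. *The MSE is $O(N^{-2k})$ if $r=1$ and $k\ge1$.*

Call a rate *optimal* if it is attained in every regular model and cannot be improved in model (1). Lemma 1 and Theorems 3 and 4 give the following.

**Corollary 5.** *Let $\tau$ be a non-integer.*

1. *For bounded test functions, the optimal rate is $N^{-q_r(k)}$. It is of order $1/T$ exactly when $1<\tau<r+1$.*
2. *For smooth test functions, the optimal rate is $N^{-1}$ for $k=0$, $N^{-2}$ for $k=1$, and $N^{-3}$ for $2\le k\le r$. More generally, it is $N^{-(2s+3)}$ throughout the range*
$$(2^s+1)\binom{r+s}{s}\le k<\binom{r+s+1}{s+1}.$$
3. *For smooth test functions with $r=1$ and $k\ge1$, the optimal rate is $N^{-2k}$.*

**Remark 1.** Sampling from $\hat\rho$ needs no further access to the data. Averaging $L$ independent draws adds at most $1/L$ to the MSE when $|\phi|\le1$. For $1<\tau<r+1$, a sample average of $L=N$ draws is therefore optimal for bounded test functions.

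**Remark 2.** The range in part 2 is nonempty when $r>2^s(s+1)$. For $r\ge2$ and budgets outside the listed ranges, we only bracket the exponent for smooth test functions. We also do not claim matching upper bounds at the integer budgets where the rate jumps.

## 4 Related Work

MSE bounds for SG-MCMC were developed by Chen, Ding and Carin (2015) and adapted to variance reduction by Dubey et al. (2016) and Chen et al. (2017). Baker et al. (2019) and Bierkens, Fearnhead and Roberts (2019) use control variates to make the cost per effective sample independent of $N$ after preprocessing. Theorem 3 shows that, in the worst case, the resulting Monte Carlo rate cannot be improved before $r+1$ passes.

Nagapetyan et al. (2017) and Majka et al. (2026) compare the costs of specific Langevin schemes. The closest general negative result is that of Johndrow, Pillai and Smith (2020). They bound the cost of subsampling Markov chains through spectral gaps, and single out the dependence on accuracy as the theoretical question. Our bounds address that dependence at polynomially small errors for all gradient-based algorithms. Unlike theirs, our model does not let an algorithm read a data point in full.

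Chen, Chewi, Daskalakis and Rakhlin (2026) and Ou and Wang (2026) prove sampling lower bounds for stochastic oracles, where one cannot return to a chosen data point. Lower bounds for finite sums in optimization include Arjevani and Shamir (2016) and Hannah et al. (2018).

The closest upper bound of arbitrary order is for adaptive Gauss–Hermite quadrature. Given the exact mode and Hessian, Bilodeau, Stringer and Tang (2021) obtain error $O_P(N^{-\lfloor(k+2)/3\rfloor})$ from $k$ likelihood evaluations in one dimension. Theorem 4 obtains root mean square error $O(N^{-k})$ for posterior moments from just over $k$ gradient passes, including the search for the posterior. Dehaene and Barthelmé (2015) show that expectation propagation approximates the mean to $O(N^{-2})$. By Theorems 3 and 4, the threshold for that accuracy is $r+1$ passes.

Several of our tools are borrowed. Correcting a subsample likelihood by a full gradient is the surrogate likelihood of Jordan, Lee and Yang (2019). Polynomial summaries of the log-likelihood appear in Michel (1978) and in Huggins, Adams and Broderick (2017). Lemma 2 combines Gaussian conditioning from average-case complexity (Traub, Wasilkowski and Woźniakowski 1988) with a variance bound of Cacoullos (1982). The squared-polynomial obstruction and simplex rules are classical in cubature (Stroud 1971). The sparse rule is of the type studied by Genz (1986), and our one-dimensional rule is a sequential form of Gauss–Radau quadrature.

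## 5 Conclusion

With a fixed number of passes, the accuracy of posterior averages is governed by which polynomials can be hidden from a few gradient evaluations. This gives the exact exponent for bounded test functions in every dimension. For smooth test functions it gives the exact exponent in one dimension and on long ranges of budgets in higher dimensions. The results are asymptotic in $N$. The remaining exponents, and the case where $r$ grows with $N$, are left open.

---

# Supplementary Material

## A Proof of Lemma 1

Given $q-1$ points, there is a polynomial in $x_1$ of degree $q$ whose derivative vanishes at all of them. Hence $\kappa(r,q)\ge q$. Any $\binom{r+q-1}{q-1}$ points that determine polynomials of degree at most $q-1$ also determine the gradient of a polynomial of degree at most $q$. This gives the upper bound.

Any $r$ points lie on a hyperplane, and the square of its equation has zero gradient there. Thus $\kappa(r,2)\ge r+1$, and the three exact values follow. The lower bound for $q\ge3$ holds because each point imposes at most $r$ linear conditions.

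For the last upper bound, choose points greedily. Let $\mathcal V$ be the space of polynomials of degree at most $q$, constants included, whose gradient vanishes at the points chosen so far. Suppose $n=\dim\mathcal V\ge2$. Choose $x$ to maximize the rank $t$ of the map $P\mapsto\nabla P(x)$ on $\mathcal V$.

A basis of $\mathcal V$ defines a map $\mathbb R^r\to\mathbb R^n$ of constant rank $t$ near $x$. Take an affine $t$-plane through $x$ that is transverse to the kernel of its differential. By the constant rank theorem, every value of the map near $x$ is also taken on this plane. So an element of $\mathcal V$ that vanishes on the plane vanishes on an open set, and is zero. Restriction to the plane is therefore injective, and $n\le\binom{t+q}{q}$.

Let $t(n)$ be the least $t$ with $n\le\binom{t+q}{q}$. Adding $x$ lowers the dimension by at least $t(n)$, so it lowers $\sum_{i=2}^n1/t(i)$ by at least one. Consequently
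$$\kappa(r,q)\le\sum_{t=1}^r\frac1t\binom{t+q-1}{q-1}.$$
Put $g(t)=\frac1t\binom{t+q}{q}$. The first summand is at most $g(1)$. For $t\ge2$,
$$g(t)-g(t-1)=\Big(1-\frac{t}{q(t-1)}\Big)\frac1t\binom{t+q-1}{q-1},$$
and the first factor is at least $1-2/q$. Summing gives $\kappa(r,q)\le\frac q{q-2}g(r)$. ∎

## B Proofs of the Lower Bounds

### Proof of Lemma 2

A query $(i,\theta)$ reveals exactly $\nabla\mu(\theta)^\top d_i$. A vector $u$ is orthogonal to the columns of $\nabla\mu(\theta)$ if and only if the polynomial $u\cdot\mu$ has zero gradient at $\theta$. Let $K_i$ be the space of those $u$ for which this holds at all nodes of $i$.

Given the transcript, the $d_i$ are independent, and each is a known vector in $K_i^\perp$ plus a standard Gaussian on $K_i$. This follows by induction on the number of queries. Indeed, the next query is determined by the past, and its answer is a linear observation of a single $d_i$.

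Condition on $\mathcal T$, and choose polynomials $Q_i$ attaining $s_i(\psi)$. Since $x=\theta/\epsilon$, we can write $\epsilon^jQ_i(x)=u_i\cdot\mu(\theta)$ with $u_i\in K_i$ and $|u_i|\le1$. The variables $u_i\cdot d_i$ are then independent centered Gaussians of variance at most one.

Moving $d_i$ to $d_i+tu_i$ adds $t\,u_i\cdot\mu$ to the log-posterior, up to a constant. Gaussian integration by parts therefore gives
$$\operatorname{Cov}(\rho(\psi),u_i\cdot d_i\mid\mathcal T)=\mathbb E[\operatorname{Cov}_\rho(\psi,u_i\cdot\mu)\mid\mathcal T]=\epsilon^j\Lambda_\psi(Q_i).$$
By Bessel's inequality, $\operatorname{Var}(\rho(\psi)\mid\mathcal T)\ge N^{-j}\sum_is_i(\psi)^2$. The conditional variance bounds the conditional MSE of any estimate from below. ∎

### Proof of Theorem 3

Call a data point *light* if it receives at most $k$ queries. There are always at least $\eta N$ light points, where $\eta=1-\tau/(k+1)>0$.

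Let $S=N^{-1/2}\sum_id_i$, which is standard Gaussian, and let $w\in\mathbb R^r$ be its block of degree-one coordinates. The posterior density of $x$ is proportional to $\exp(S\cdot u_N(x)-|u_N(x)|^2/2)$, where $u_N(x)=\sqrt N\mu(x/\sqrt N)$. On the domain of $x$ we have $|x|\le|u_N(x)|\le C|x|$, and $u_N(x)\to(x,0)$ pointwise.

The exponent is at most $-|x|^2/4$ for $|x|\ge4|S|$, and at least $-C$ for $|x|\le c/(1+|S|)$. Hence each moment $\rho(|x|^p)$ is bounded by a polynomial in $|S|$, uniformly in $N$. Apply dominated convergence, first in $x$ and then in $S$. For continuous $g$ of polynomial growth, this gives
$$\rho(g)-\int g\,d\mathcal N(w,I)\longrightarrow0\quad\text{in every }L^p,\ p<\infty.\tag{2}$$

**Part 1.** Take $j=q_r(k)+1$, which is at most $k+1$ by Lemma 1. For each light $i$, the definition of $q_r(k)$ provides a unit polynomial $Q_i\in\mathcal P_j$ whose gradient vanishes at the nodes of $i$.

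Let $\chi_\sigma(x)=\chi(x/\sigma)$, where $\chi\in C_c^\infty$ takes values in $[0,1]$ and equals one near $0$. Put $\psi_\alpha=x^\alpha\chi_\sigma$ for $1\le|\alpha|\le j$, and
$$m_N=\min_{Q\in\mathcal P_j,\ \|Q\|=1}\operatorname{Cov}_\rho(Q\chi_\sigma,Q).$$
Let $N\to\infty$ and then $\sigma\to\infty$. By (2), $\mathbb Em_N$ tends to $\mathbb E\min_{\|Q\|=1}\operatorname{Var}_{\mathcal N(w,I)}(Q)$, which is positive. Fix $\sigma$ so that $\mathbb Em_N\ge c_0>0$ for large $N$.

By Cauchy–Schwarz in the coefficients of $Q_i$,
$$\Big(\sum_\alpha s_i(\psi_\alpha)^2\Big)^{1/2}\ge\mathbb E[\operatorname{Cov}_\rho(Q_i\chi_\sigma,Q_i)\mid\mathcal T]\ge\mathbb E[m_N\mid\mathcal T].$$
Lemma 2 and Jensen's inequality show that the MSEs sum to at least $N^{-j}\cdot\eta Nc_0^2$. Rescaling the $\psi_\alpha$ to be bounded by one proves part 1.

**Reduction for parts 2 and 3.** Take $\psi=x_1$ and write $\Lambda=\Lambda_{x_1}$. Given $\mathcal T$, we have $w\sim\mathcal N(b,\Sigma)$ with $0\preceq\Sigma\preceq I$. Since $\mathbb E|b|^2\le r$, the event $|b|^2\le2r$ has probability at least $1/2$.

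Under $\mathcal N(w,I)$, the covariance of $x_1$ and $Q$ is the mean of $\partial_1Q$. So (2) and conditional Jensen give, uniformly over algorithms,
$$\mathbb E\|\Lambda-\Lambda^\infty\|^2\to0,\qquad\text{where }\ \Lambda^\infty(Q)=\int\partial_1Q\,d\mathcal N(b,I+\Sigma).\tag{3}$$
Recall that $\theta_1=\epsilon x_1$. By Lemma 2 and (3), the bound $cN^{-j}$ follows from this statement:

$(\ast)$ With probability at least $1/3$, at least $\eta N/5$ data points admit a polynomial $Q\in\mathcal P_j$ with zero gradient at their nodes, $\|Q\|\le C$ and $\Lambda^\infty(Q)\ge c$.

**Part 2.** It suffices to treat the least $s$ with $k<\binom{r+s}s$. This $s$ is at most $k$. For a light point, choose a polynomial $p$ of degree at most $s$, with unit coefficient vector, that vanishes at its nodes. Set
$$L(x)=e_1^\top(I+\Sigma)^{-1}(x-b),\qquad Q=Lp^2-(Lp^2)(0).$$
Then $\nabla Q$ vanishes at the nodes. Gaussian integration by parts gives
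$$\Lambda^\infty(Q)=\int L^2p^2\,d\mathcal N(b,I+\Sigma)>0.$$
When $|b|^2\le2r$, the triple $(b,\Sigma,p)$ lies in a compact set. Thus $(\ast)$ holds with $j=2s+1$.

**Part 3.** We may assume that the MSE is at most $N^{-2k}$. Then (2) gives
$$\mathbb E\Sigma_{11}=\mathbb E(w_1-b_1)^2\le\mathbb E(w_1-\sqrt N\hat\phi)^2\to0,\tag{4}$$
uniformly over such algorithms.

Order the data by the time of their first query. Let $a_t$ be the $x_1$-coordinate of the first node of the $t$-th point. Points that are never queried come last, and are assigned $a_t=0$ at the end of the run.

When $a_t$ is chosen, at least $N-t+1$ data points are untouched. For $t\le(1-\eta/2)N$, the conditional law of $w_1$ at that time is therefore Gaussian with variance at least $\eta/2$. Let $\mathcal Z$ be the zero set of the Hermite polynomial $\mathrm{He}_k$. For a small enough constant $\zeta>0$, each such $t$ satisfies
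$$\mathbb P\big(\operatorname{dist}(a_t-w_1,\mathcal Z)\le2\zeta\big)\le\eta/40 .$$
By Markov's inequality, with probability at least $9/10$ this event occurs for at most $\eta N/4$ of these $t$.

Combine this with (4). With probability at least $2/5-o(1)$, we have $|b|^2\le2r$, and at least $\eta N/5$ light points satisfy $\operatorname{dist}(a_t-b_1,\mathcal Z)\ge\zeta$.

Fix such a point. Let $y_1=a_t-b_1,y_2,\dots,y_k$ be the values of $x_1-b_1$ at its nodes, padded arbitrarily if there are fewer than $k$. Let $\omega$ be a multiple of $\prod_l(y-y_l)$ with unit norm in $L^2(\mathcal N(0,1))$. Write
$$\omega=\beta\,\mathrm{He}_k/\sqrt{k!}+\omega_0,\qquad\deg\omega_0<k .$$
If $\|\omega_0\|_{L^2}$ were small, then $\omega$ would be close to $\pm\mathrm{He}_k/\sqrt{k!}$, and all its roots would be at distance less than $\zeta$ from $\mathcal Z$. The root $y_1$ rules this out. Hence $\|\omega_0\|_{L^2}\ge c(\zeta,k)>0$.

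Now take $Q(x)=\int_0^{x_1}(\omega\omega_0)(u-b_1)\,du$. It has degree at most $2k$, bounded norm, and zero gradient at the nodes. By orthogonality,
$$\Lambda^\infty(Q)=\|\omega_0\|_{L^2}^2+O(\Sigma_{11}).$$
By (4), statement $(\ast)$ holds with $j=2k$. ∎

## C Basic Setup for the Upper Bounds

An event is *negligible* if its probability is $O(N^{-p})$ for every $p$. We clip estimates to the range of $\phi$, and output the prior if a step is undefined. Negligible events can then be discarded.

Write $X=O_*(a)$ if, outside a negligible event, $|X|\le aY$ for some $Y$ whose moments are all bounded uniformly in $N$. Such bounds can be added and multiplied. If $X=O_*(\epsilon^c)$ with $c>0$, then $|X|$ is below any fixed positive constant outside a negligible event.

**The pilot.** Let $a_{t,p}=\mathbb E|\theta_t-\theta_*|^{2p}$ for the iterates $\theta_t$ of step 1. Projection does not increase the distance to $\theta_*$. Expanding $|\cdot|^{2p}$ and using strong convexity gives
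$$a_{t+1,p}\le(1-2p/t)\,a_{t,p}+C_p\big(t^{-2}a_{t,p-1}+t^{-2p}\big).$$
By induction on $p$, we get $a_{t,p}=O(t^{-p})$. Hence $\tilde\theta-\theta_*=O_*(\epsilon)$, and we may assume $\tilde\theta+\epsilon B\subset\Theta$.

**The residuals.** Apply $\mathcal I_q$ to the Taylor remainder of a smooth function $g$. This shows that the nonconstant coefficients of $\mathcal I_qg$ are within $C\sup_B|\nabla^{q+1}g|$ of the Taylor coefficients at $0$. It also gives
$$|\nabla^j(g-\mathcal I_qg)(x)|\le C(1+|x|)^q\sup_B|\nabla^{q+1}g|,\qquad1\le j\le q+1.\tag{5}$$

For a deterministic index set $I$, the Marcinkiewicz–Zygmund inequality and Sobolev embedding give
$$\Big\|\sum_{i\in I}(f_i-F)\Big\|_{C^j(\Theta)}=O_*(\sqrt N).\tag{6}$$
This is uniform over $\Theta$, so it applies at data-dependent points.

Let $\bar\ell=n_1^{-1}\sum_{i\le n_1}\ell_i$, and split $R_G=(\sum_{i\in G}\ell_i-|G|\bar\ell)+|G|(\bar\ell-\tilde\ell)$. By (6), the $j$-th derivative of the first term is $O_*(\epsilon^{j-1})$. By (5), that of the second is $O_*(N\cdot N^{D/4}\epsilon^{D+1})=O_*(\epsilon^{2k+2})$ on $B$. Thus
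$$\sup_B|\nabla^jR_G|=O_*(\epsilon^{j-1}),\qquad1\le j\le2k+3.\tag{7}$$

**Slow functions.** A random function $g$ on $B$ is *slow to order $t$* if $\sup_B|\nabla^jg|=O_*(\epsilon^j)$ for $0\le j\le t$. It is *slow* if this holds for every $t$. The function $\epsilon x$ is slow. Slow functions are closed under sums, products and $g\mapsto\epsilon^{-1}\nabla g$. They are also closed under inverses and square roots of symmetric matrices whose eigenvalues exceed a fixed positive constant.

**Potentials.** A potential $W$ on $B$ is *admissible* if $\nabla W(0)=O_*(1)$, and $\nabla^2W$ is slow and at least $\lambda I/4$. Its minimizer is then $O_*(1)$ and interior to $B$. Let $\rho_W\propto e^{-W}1_B$. Write $W\approx_qW'$ if
$$|\nabla(W-W')(x)|\le O_*(\epsilon^q)(1+|x|)^c\quad\text{on }B$$
for some constant $c$.

The true potential is $V=V_0+R$, where $R=\sum_GR_G$. By (6) and the pilot bound it is admissible. In fact $\nabla^2V\succeq\lambda I/2$ on the whole domain of $x$.

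A *surrogate of order $q$* is a potential $W=V_0+P$ with $W\approx_qV$, where $P$ is a polynomial of bounded degree whose degree-$j$ coefficients are $O_*(\epsilon^{j-1})$. Every surrogate is admissible. Indeed, the degree-$j$ coefficients of $N\tilde\ell$ are $O_*(\epsilon^{j-2})$, so $\nabla^2W$ is slow. Also, (7) gives $\nabla(W-V)(0)=O_*(1)$ and $\sup_B|\nabla^2(W-V)|=O_*(\epsilon)$.

**Lemma 6.** *Let $W\approx_qW'$ be admissible, and fix $c$. All moments of $|x|$ under $\rho$ and $\rho_W$ are $O_*(1)$. Uniformly over $|\psi|\le(1+|x|)^c$,*
$$\rho_{W'}(\psi)-\rho_W(\psi)=-\operatorname{Cov}_{\rho_W}(\psi,W'-W)+O_*(\epsilon^{2q})=O_*(\epsilon^q),$$
*and $\rho(\psi)-\rho_V(\psi)=O_*(\epsilon^p)$ for every $p$.*

*Proof.* The field $x|x|^{p-2}e^{-W}$ has nonnegative flux out of any convex domain containing $0$. For $p\ge2$, the divergence theorem gives
$$\rho_W(|x|^{p-2}x\cdot\nabla W)\le(r+p-2)\rho_W(|x|^{p-2}).$$
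Also $x\cdot\nabla W\ge\lambda|x|^2/4-|\nabla W(0)||x|$. Hölder's inequality now yields $\rho_W(|x|^p)\le C_p(1+|\nabla W(0)|)^p$. The same argument applies to $\rho$ on its whole domain. Markov's inequality then gives the last claim.

Let $\Delta=W'-W$, normalized by $\Delta(0)=0$. The moment bound holds uniformly for $W+t\Delta$, $0\le t\le1$. The first derivative of $\rho_{W+t\Delta}(\psi)$ in $t$ is $-\operatorname{Cov}(\psi,\Delta)=O_*(\epsilon^q)$. The second is the joint cumulant of $(\psi,\Delta,\Delta)$, which is $O_*(\epsilon^{2q})$. Taylor's formula completes the proof. ∎

The next lemma approximately solves the Poisson equation used in MSE analyses of SG-MCMC, in its first-order form.

**Lemma 7.** *Let $W$ be admissible, let $\nabla\psi$ be slow, and fix an integer $p\ge1$. There is a slow vector field $v$, computable from $W$ and $\psi$, such that*
$$\operatorname{Cov}_{\rho_W}(\psi,\Delta)=\rho_W(v\cdot\nabla\Delta)+O_*(\epsilon^p)$$
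*whenever $|\nabla\Delta|\le O_*(1)(1+|x|)^c$ for a constant $c$.*

*Proof.* Let $x_0$ minimize $W$. Averaging $\nabla^2W$ and $\nabla\psi$ along the segment from $x_0$ to $x$ gives slow functions $A\succeq\lambda I/4$ and $b$ with
$$\nabla W=A(x)(x-x_0),\qquad\psi-\psi(x_0)=b(x)\cdot(x-x_0).$$
Put $u=A^{-1}b$ and $\mathcal Au=u\cdot\nabla W-\operatorname{div}u$. Then $\psi=\psi(x_0)+\mathcal Au+\epsilon^2\psi_1$, where $\psi_1=\epsilon^{-2}\operatorname{div}u$ again has a slow gradient. After $p$ repetitions,
$$\psi=\text{const}+\mathcal Av+\epsilon^{2p}\psi_p,$$
with $v$ and $\nabla\psi_p$ slow. Multiply by $\Delta-\rho_W(\Delta)$ and integrate by parts. Lemma 6 controls the term containing $\psi_p$. The boundary term is exponentially small, because the density of $\rho_W$ on $\partial B$ is at most $O_*(1)e^{-c\sqrt N}$. ∎

For $\phi\in C^\infty(\Theta)$, apply Lemmas 6 and 7 to $\psi(x)=(\phi(\tilde\theta+\epsilon x)-\phi(\tilde\theta))/\epsilon$. For any surrogate $W$ of order $q$, we obtain
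$$\bar\phi-\rho_W(\phi)=-\epsilon\,\rho_W\big(v\cdot\nabla(V-W)\big)+O_*(\epsilon^{2q+1}).\tag{8}$$

**Lemma 8.** *Let $W$ be admissible. Fix a quadrature rule $(z_l,w_l)$ that is exact for $\mathcal N(0,I)$ up to degree $t$. From $W$ one can compute a rule $(x_l,w_l')$ with the same number of nodes such that*
$$\rho_W(g)=\sum_lw_l'g(x_l)+O_*(\epsilon^{t+1})$$
*for every $g$ that is slow to order $t+1$.*

*Proof.* We use the change of variables from the Morse lemma. Let $x_0$ minimize $W$, and put
$$H(x)=2\int_0^1(1-u)\nabla^2W(x_0+u(x-x_0))\,du,\qquad\Xi(x)=H(x)^{1/2}(x-x_0).$$
Then $W=W(x_0)+|\Xi|^2/2$. The Jacobian $\nabla\Xi$ is slow, and on $B$ it differs from $H(x_0)^{1/2}$ by $O_*(N^{-1/4})$. Hence $\Xi$ is a diffeomorphism onto its image, which contains a ball $B'=\{|z|\le cN^{1/4}\}$. By the chain rule, its inverse $\Psi$ has a slow Jacobian on $B'$.

Let $Z\sim\mathcal N(0,I)$. Up to an exponentially small error, $\rho_W(g)$ equals the mean over $Z$ of
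$$a\,1_{B'}(Z)\,g(\Psi(Z))\det\nabla\Psi(Z),\qquad a=\frac{(2\pi)^{r/2}e^{-W(x_0)}}{\int_Be^{-W}}=O_*(1).$$
On $B'$, this function is within $O_*(\epsilon^{t+1})|Z|^{t+1}$ of its Taylor polynomial of degree $t$. The given rule integrates that polynomial exactly. Take $x_l=\Psi(z_l)$ and $w_l'=aw_l\det\nabla\Psi(z_l)$. ∎

## D Proof of Theorem 4

### Parts 1 and 2: interpolation

If $k=0$, part 1 is trivial. For part 2, the estimate $\phi(\tilde\theta)$ has error $O_*(\epsilon)$ by Lemma 6.

Otherwise let $q=q_r(k)$. Use $\kappa(r,q)$ passes to compute $W=V_0+\mathcal I_qR$. By (5) and (7), this is a surrogate of order $q$. Output $\hat\rho=\rho_W$. Lemma 6 gives error $O_*(\epsilon^q)$ uniformly over $|\phi|\le1$, and error $O_*(\epsilon^{q+1})$ for smooth $\phi$. ∎

### Part 3: interpolation followed by cubature

First we show that there is a rule for $\mathcal N(0,I)$, exact to degree $2s+1$, on the set $\{z\in\mathbb Z^r:\|z\|_1\le s\}$. This set has at most $2^{\min(r,s)}\binom{r+s}s$ points.

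Average a polynomial of degree at most $2s+1$ over all sign changes of the coordinates. This preserves its Gaussian mean and gives $P(z_1^2,\dots,z_r^2)$ with $\deg P\le s$. The polynomial $P$ is determined by its values at $(\alpha_1^2,\dots,\alpha_r^2)$ for multi-indices $|\alpha|\le s$, because the basis $\prod_a\prod_{0\le j<\alpha_a}(y_a-j^2)$ is triangular on those points. The Gaussian mean is therefore a linear combination of values on the stated set.

Use at most $\binom{r+s}s$ passes to compute the surrogate $W=V_0+\mathcal I_{s+1}R$ of order $s+1$. Apply Lemma 8 to $W$ with the rule above, and use one pass per node to evaluate $\nabla(V-W)(x_l)$. Output
$$\hat\phi=\rho_W(\phi)-\epsilon\sum_lw_l'\,v(x_l)\cdot\nabla(V-W)(x_l).$$
By (7), the function $v\cdot\nabla(V-W)$ is slow to order $2s+2$. Equation (8) and Lemma 8 give $\hat\phi-\bar\phi=O_*(\epsilon^{2s+3})$. ∎

### The first pass for parts 4 and 5

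In these parts every node must serve both interpolation and quadrature. The first node is chosen before the posterior is accurately located, so we arrange that it lies far from the center.

Fix $L_0\ge1$. Give the groups deterministic first nodes $a_G$ that are at least $5L_0/\sqrt\lambda$ apart. After the first pass,
$$W_1=V_0+\sum_G\nabla R_G(a_G)\cdot x$$
is a surrogate of order one. Let $x_0$ be its minimizer, and change coordinates to $z=\nabla^2W_1(x_0)^{1/2}(x-x_0)$.

In these coordinates the first nodes are more than $2L_0$ apart, so at most one satisfies $|z|<L_0$. If one does, query that group again at another group's first node, and leave $W_1$ unchanged. Every group now has a first node $z_G$ with
$$|z_G|\ge L_0,\qquad z_G=O_*(1).$$

The coordinate change and its inverse have $O_*(1)$ coefficients, so (7) and (8) keep their form. Derivatives below are taken in $z$.

Any surrogate $W$ of order at least one is $\approx_1$ to the quadratic Taylor polynomial of $W_1$ at $x_0$. Lemma 6 therefore gives
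$$\rho_W(z^\alpha)=\int z^\alpha\,d\mathcal N(0,I)+O_*(\epsilon)\quad\text{for each }\alpha.\tag{9}$$

### Part 4: a simplex through the first node

Take $L_0=1$. Fix a group and write $z_0=z_G$. Let $y_1,\dots,y_r$ be the vertices of a regular simplex in $z_0^\perp$, with mean zero and identity covariance on that subspace. For $1\le l\le r$, set
$$z_l=-\frac{z_0}{|z_0|^2}+\sqrt{1+|z_0|^{-2}}\;y_l,\qquad w_0=\frac1{1+|z_0|^2},\qquad w_l=\frac{1-w_0}r .$$
Direct calculation gives $\sum_lw_l=1$, $\sum_lw_lz_l=0$ and $\sum_lw_lz_lz_l^\top=I$, where the sums run from $0$ to $r$.

Use $r$ more passes to query $z_1,\dots,z_r$. Define
$$P_G(z)=b\cdot z+\tfrac12z^\top Az,\qquad b=\sum_lw_l\nabla R_G(z_l),\qquad A=\sum_lw_l\nabla R_G(z_l)z_l^\top .$$
By (7),
$$\nabla R_G(z)=g_0+g_1z+g_2(z)+O_*(\epsilon^3)|z|^3,$$
where $g_1$ is symmetric, $g_2$ is homogeneous quadratic, and $g_j$ has coefficients $O_*(\epsilon^j)$. Let $\bar g_2$ be the Gaussian mean of $g_2$. Then $b=g_0+\bar g_2+O_*(\epsilon^3)$ and $A=g_1+O_*(\epsilon^2)$. It follows that
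$$\nabla(R_G-P_G)(z)=g_2(z)-\bar g_2+A'z+O_*(\epsilon^3)(1+|z|)^3,$$
for a constant matrix $A'=O_*(\epsilon^2)$.

Thus $W=V_0+\sum_GP_G$ is a surrogate of order two, and the $\epsilon^2$ terms of $\nabla(V-W)$ have Gaussian mean zero. Since $v(z)=v(0)+O_*(\epsilon)|z|$, equation (9) gives $\rho_W(v\cdot\nabla(V-W))=O_*(\epsilon^3)$. By (8), the estimate $\rho_W(\phi)$ has error $O_*(\epsilon^4)$. ∎

### Part 5: a sequential Radau rule

Let $r=1$. The case $k=1$ is part 2, so assume $k\ge2$. Let $y=(y_2,\dots,y_k)$ and $t\in\mathbb R$. Identify a measure $\nu$ with its moments up to order $2k-2$. Define
$$\Phi_j(y,t,\nu)=\int z^j(1-tz)\prod_{l=2}^k(z-y_l)\,d\nu(z),\qquad0\le j\le k-2 .$$

**The equations for the nodes.** Let $y^*_l$ and $w^*_l$ be the nodes and weights of the Gauss–Hermite rule with $k-1$ points. All $\Phi_j$ vanish at the base point $(y^*,0,\mathcal N(0,1))$. By exactness of that rule, at the base point
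$$\partial\Phi_j/\partial y_l=-w_l^*\,\mathrm{He}_{k-1}'(y_l^*)\,(y_l^*)^j .$$

For $2\le l\le k$, consider the system
$$(S_l):\qquad\Phi_0=\dots=\Phi_{k-l}=0\quad\text{in the unknowns }y_l,\dots,y_k .$$
Its Jacobian at the base point is a Vandermonde matrix times an invertible diagonal matrix. By the implicit function theorem, $(S_l)$ has a locally unique solution, which is Lipschitz in $(y_2,\dots,y_{l-1},t,\nu)$.

**The passes.** For $l=2,\dots,k$, do the following for each group $G$, with $t=1/z_G$.

1. Keep the nodes $y_2,\dots,y_{l-1}$ already used. Solve $(S_l)$ with $\nu=\nu_{l-1}:=\rho_{W_{l-1}}$, and call the full vector $y^{(l)}$.
2. Query $R_G'$ at $y_l=y_l^{(l)}$.
3. Let $P_{G,l}'$ be the Lagrange interpolant of $R_G'$ at $z_G,y_2,\dots,y_l$.

After pass $l$, set $W_l=V_0+\sum_GP_{G,l}$. The final output is $\rho_{W_k}(\phi)$.

Newton's interpolation formula and (7) show that $W_l$ is a surrogate of order $l$. Choose $L_0$ large, depending only on $k$. Then $|t|\le1/L_0$ and (9) keep all $k-1$ solutions close to the base point. In particular, they are well defined and the nodes are distinct.

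**The accuracy of the nodes.** By Lemma 6, $\nu_l-\nu_{l-1}=O_*(\epsilon^{l-1})$ for $2\le l\le k$. For $l<k$, the vector $y^{(l)}$ also solves $(S_{l+1})$ with $\nu=\nu_{l-1}$. Local uniqueness and the Lipschitz bound give $y^{(l+1)}-y^{(l)}=O_*(\epsilon^{l-1})$.

Hence the final pair $(y^{(k)},\nu_k)$ is within $O_*(\epsilon^{l-1})$ of $(y^{(l)},\nu_{l-1})$, where $\Phi_{k-l}$ vanishes. Setting $j=k-l$, we obtain
$$\Phi_j(y^{(k)},t,\nu_k)=O_*(\epsilon^{k-1-j}),\qquad0\le j\le k-2.\tag{10}$$

**The error.** The interpolation remainder is
$$(R_G-P_{G,k})'(z)=-z_G(1-tz)\prod_{l=2}^k(z-y_l)\cdot R_G'[z_G,y_2,\dots,y_k,z],$$
where the last factor is a divided difference of order $k$. By the Hermite–Genocchi formula and (7), that factor is $\epsilon^k$ times a function that is slow to order $k-1$. The same holds after multiplication by $v$.

Expand this product at $z=0$ to degree $k-2$, and integrate against $\rho_{W_k}$. Using (10), we get
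$$\rho_{W_k}\big(v\,(R_G-P_{G,k})'\big)=\sum_{j=0}^{k-2}O_*(\epsilon^{k+j})\,\Phi_j(y^{(k)},t,\nu_k)+O_*(\epsilon^{2k-1})=O_*(\epsilon^{2k-1}).$$
Sum over the $M$ groups and apply (8) with $q=k$. The error of $\rho_{W_k}(\phi)$ is $O_*(\epsilon^{2k})$, so its MSE is $O(N^{-2k})$. ∎
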